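# Low-Rank Multi-Class Learning using Unlabeled Samples: A Tight Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many labels a polynomial-time algorithm needs to learn a low-rank linear classifier with $d$ features and $K$ classes. At logarithmic rank, $\widetilde O(d+K)$ labels suffice with unlimited computation, while linear programming ignores the rank and uses $\widetilde O(dK)$. We prove that linear programming is essentially optimal. Every efficient learner needs $(dK)^{1-o(1)}$ labels, even if it may output any predictor and knows the whole unlabeled distribution. The result assumes that random equations over a finite non-abelian group are pseudorandom, or alternatively that a sparse form of learning with errors is hard. For low-degree algorithms, we prove the same threshold unconditionally at rank nine.

## 1 Introduction

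A central question in multi-class learning is how the cost of learning grows with the number of classes $K$. A linear classifier has $dK$ parameters, but related classes tend to share features, so its weight matrix $\mathbf W$ is often close to low rank. A matrix of rank $\theta$ has only about $\theta(d+K)$ parameters, which suggests that many labels could be saved.

Two regularizers have been designed to obtain this saving. The trace norm [Amit *et al.*, 2007] is convex, but its guarantees depend on the size of the weights. The tail sum $\sum_{j>\theta}\lambda_j(\mathbf W)$ of the singular values, suggested by local Rademacher complexity [Xu *et al.*, 2016], targets the rank itself but is nonconvex. Li *et al.* [2019] combined the tail sum with unlabeled samples. They sought an efficient multi-class algorithm with a fast rate, in which the dependence on $K$ is paid for by unlabeled data. They did not bound the optimization error, so it remained open whether any efficient algorithm can exploit the rank on every distribution.

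In this paper, we show that, under a pseudorandomness assumption, none can save even a small polynomial factor. The optimal efficient label complexity at rank $O(\log d)$ is $(dK)^{1\pm o(1)}$, the same as at full rank. This holds for every polynomial relation between $K$ and $d$, and for any amount of unlabeled data. The proof constructs almost $dK$ pseudorandom labels that a matrix of logarithmic rank fits exactly.

### 1.1 Related Work

Convex methods recover low-rank matrices under conditions on the design [Rohde and Tsybakov, 2011; Boursier *et al.*, 2022]. Without such conditions, hardness is known when the output must have low rank [Hardt *et al.*, 2014] or be sparse [Zhang *et al.*, 2014]. Lower bounds for unrestricted outputs are known for specially built classes [Decatur *et al.*, 1999; Bairaktari *et al.*, 2023], for halfspaces over sparse vectors [Daniely *et al.*, 2013], and for tensors of order three [Barak and Moitra, 2016; Foster and Risteski, 2019]. We know of no earlier lower bound for low-rank classifiers that reaches the full dimension $dK$.

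We do not use the generalization bound of [Li *et al.*, 2019]. Its proof equates Rademacher averages over $n$ and $n+u$ points, which differ in general. Our statistical benchmark is the classical Proposition 1 below.

## 2 Problem Definition

### 2.1 Maximum Margin Multi-Class Classification

Examples $(\mathbf x,y)\in\mathbb R^d\times[K]$ are drawn from a distribution $\mu$. A scoring rule $h$ has margin
$$\rho_h(\mathbf x,y)=h(\mathbf x,y)-\max_{y'\ne y}h(\mathbf x,y').$$
Its error is $\mathrm{err}(h)=\mathbb P_\mu(\rho_h\le0)$, and its square hinge risk is $L(h)=\mathbb E_\mu(1-\rho_h)_+^2$.

A matrix $\mathbf W\in\mathbb R^{d\times K}$ defines the rule $h(\mathbf x,y)=[\mathbf W^T\mathbf x]_y$. We call $\mu$ *realizable at rank $\theta$* if some $\mathbf W$ of rank at most $\theta$ has zero error. The tail sum of such a matrix vanishes.

### 2.2 Definitions

**Definition 1.** An *efficient learner* is a randomized polynomial-time algorithm. It receives $d$ and $K$ in unary, $n$ independent labeled examples, and a list of points whose uniform distribution is the marginal $\mu_X$. It outputs a circuit that computes an arbitrary scoring rule.

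Our lists have at most $dK$ points. From the list, the learner can generate as many unlabeled samples as it has time to read.

**Definition 2.** Let $G$ be a finite group. An *instance* with $N$ variables and $m$ equations of arity $k$ is a sequence $(I_e,r_e)_{e\le m}$, where the tuples $I_e\in[N]^k$ are independent and uniform.

- In a *planted* instance, a key $z\in G^N$ is drawn uniformly and $r_e=z_{I_{e,1}}z_{I_{e,2}}\cdots z_{I_{e,k}}$.
- In a *null* instance, the $r_e\in G$ are independent and uniform.

The instances are *hard* if every polynomial-size family of circuits distinguishes the two cases with advantage below $1/2$ for all large $N$.

**Assumption EQ($k$).** There is a finite group $G$ of even order such that, for every $\gamma>0$, instances with $m=\lfloor N^{k/2-\gamma}\rfloor$ are hard.

**Remark 1.** The intended group is a non-abelian simple group such as $A_5$, which has no nontrivial abelian quotient on which to run Gaussian elimination. EQ(3) is then the candidate generator of Barak *et al.* [2018]. For $k\ge4$, EQ($k$) is our extension of that candidate to the usual threshold $N^{k/2}$ of random constraint satisfaction. We do not know how to derive it from EQ(3). The solutions of each equation are $(k-1)$-wise uniform, so the sum-of-squares lower bounds of Kothari *et al.* [2017] support it.

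We also consider two noisy abelian versions of Definition 2.

- **Sparse LWE($k$).** Here $G=\mathbb Z_q$ for some even $q$ with $N^{5k}\le q\le\mathrm{poly}(N)$. Each planted $r_e$ receives an independent error of magnitude at most $q/N^{5k}$, from some efficiently samplable law. Hardness is assumed for $m=\lfloor N^{k/2-\gamma}\rfloor$ and every $\gamma>0$. This is a unit-coefficient variant of the problems in [Jain *et al.*, 2024; Bangachev *et al.*, 2025].
- **Sparse LPN.** Here $G=\mathbb Z_2$, $k=4$, and each planted $r_e$ is flipped with probability $N^{-2/3}$. Hardness is assumed for $m=\lfloor N^{4/3-\gamma}\rfloor$ and every $\gamma>0$. This is a case of the usual low-noise assumption [Alekhnovich, 2003; Dao and Jain, 2024].

## 3 Tight Label Complexity Bound

This section states the results. The proofs are in Section 6. We start from two standard upper bounds; compare [Daniely and Shalev-Shwartz, 2014; Aliakbarpour *et al.*, 2024].

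**Proposition 1.** *Let $\mu$ be realizable at rank $\theta$. A consistent matrix of rank at most $\theta$ has expected error $O(\theta(d+K)\log(nK)/n)$. A consistent matrix of unrestricted rank, which linear programming finds, has expected error $O(dK\log(nK)/n)$.*

**Theorem 1.** *Assume EQ($k$) for all even $k\ge4$. Fix $\kappa>0$ and $\delta\in(0,1)$, and let $K=\lceil d^\kappa\rceil$. There is a constant $C$ with the following property. For every efficient learner, all large $d$ and every*
$$n\le(dK)^{1-\delta},$$
*there is a distribution on $\{0,1\}^d\times[K]$, realizable at rank $C\log d$, on which the learner has expected error at least $0.49$.*

*The points have at most $C\log d$ nonzero coordinates, and the realizing matrix has integer entries of magnitude at most $d^C$. For $\kappa=1$, EQ(4) alone suffices.*

The barrier persists at large sample sizes, for the normalized class and the square hinge loss considered by Li *et al.* [2019]. There it determines the coefficient of $1/n$.

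**Corollary 1.** *In the setting of Theorem 1, there is a constant $C$ with the following property. Fix $A\ge C$ and an efficient learner. For all large $d$ and every $n\in[d^C,d^A]$, there are a distribution with $\|\mathbf x\|\le1$ and a matrix $\mathbf W^*$ of rank at most $C\log d$ with $\|\mathbf W^*\|\le1$, such that $\mathbf W^*$ minimizes $L$ over all scoring rules and the learner's output $h$ satisfies*
$$\mathbb E\,L(h)-L(\mathbf W^*)\ \ge\ \frac{(dK)^{1-\delta}}{n}.$$
*On these distributions, exhaustive search has expected excess risk $O(d/n)$.*

**Corollary 2.** *The error bound of Theorem 1, at rank $O(\log d)$ and with rational points, also holds in each of the following cases.*

| Assumption | Classes | Labels that do not suffice |
|---|---|---|
| Sparse LWE($k$) for all even $k\ge4$ | $K=\lceil d^\kappa\rceil$ | $(dK)^{1-\delta}$ |
| EQ(3) | $K=d$ | $d^{3/2-\delta}$ |
| Sparse LPN | $K=d$ | $d^{4/3-\delta}$ |

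The last result needs no assumption and has constant rank.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $d\ge9$, $K\ge2$, $m\ge1$ and $\varepsilon>0$, there are two laws $P$ and $Q$ on lists of $m$ labeled examples. Both first draw the same random index pattern $S$, and:*

1. *Under $P$, a matrix of rank at most $9$ classifies the whole list correctly with probability at least $1-\varepsilon$.*
2. *Under $Q$, given all the points, the labels are independent fair choices between two classes.*
3. *Except with probability $O(m/(dK))$ over $S$, every set of at most $r=c_0dK/m$ examples has exactly the same conditional law under $P$ and $Q$.*

Consider a score that is a sum of terms, each depending on the test point and on at most $r-1$ other examples, labeled or not. This includes every polynomial of degree at most $r-1$ in the data. By items 2 and 3, such a score is uncorrelated with which of the two classes is correct. Thus low-degree methods need degree $\Omega(dK/(n+u))$ when given $n$ labeled and $u$ unlabeled examples from the list.

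### 3.1 Comparison with Other Bounds

**Dimension bounds.** Proposition 1 and Theorem 1 match up to a factor $(dK)^{o(1)}$. For $K=d$, the efficient label complexity is essentially the square of the statistical one, and no larger gap is possible.

**Rademacher complexity bounds.** Trace-norm bounds can be attained efficiently, but they deteriorate with the ratio of the weights to the margin. Theorem 1 shows that a polynomial ratio already erases the benefit of low rank.

**Local Rademacher complexity bounds.** In Corollary 1 the tail sum of the optimal matrix is zero. Still, no efficient method has a $1/n$ rate whose coefficient is polynomially smaller than $dK$.

| Bound | Learners | Rank | Labels for constant error |
|---|---|---|---|
| Proposition 1 | unlimited time | $\theta$ | $\widetilde O(\theta(d+K))$ |
| Proposition 1 | linear programming | any | $\widetilde O(dK)$ |
| Theorem 1† | all efficient learners | $O(\log d)$ | at least $(dK)^{1-o(1)}$ |

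Table 1: Label complexity in the realizable case. The bound marked † is conditional and allows unlimited unlabeled data.

## 4 Algorithm for Hard Instances

### 4.1 Previous Works

We use a learner as a distinguisher, as in [Daniely *et al.*, 2013]. We also use the classical doubling strategy for betting, and the standard hybrid argument for encryptions without key cycles [Abadi and Rogaway, 2002]. Correcting sparse errors by a low-rank term, needed only for sparse LPN, is an idea of Jain *et al.* [2021]. Deriving local independence from expansion, as in Theorem 2, is standard; see [Kothari *et al.*, 2017]. The new step is the conversion of homogeneous equations into prescribed, pseudorandom margins.

### 4.2 From Equations to Margins

Write $k=s+t+t'+s'$ and cut each index tuple into consecutive blocks
$$(a,i,j,b)\in[N]^s\times[N]^t\times[N]^{t'}\times[N]^{s'}.$$
For a block $a$, let $z_a$ be the ordered product of its variables. An empty product is the identity. An equation $r=z_az_iz_jz_b$ can be rewritten as
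$$z_az_i=r\,z_b^{-1}z_j^{-1}.$$

We let $a$ and $b$ name classes, and $i$ and $j$ name features. Any real function of the left side is an entry of a matrix of rank at most $|G|$, and the same holds for the right side. A true equation therefore makes two class scores tie. Because a multi-class margin compares two columns of $\mathbf W$, four blocks are available. With $s'=s$ and $t'=t$, this gives $N^{k/2}\approx dK$.

Choose an element $c\in G$ of order two and a function $f:G\to\{\pm1\}$ with $f(cg)=-f(g)$ for all $g$. Such a function exists because the pairs $\{g,cg\}$ partition $G$, and it is balanced. Multiplying the right side by $c$ breaks the tie.

### 4.3 Doubling with Independent Keys

The direction in which the tie breaks depends on the key, so a reduction cannot control it. We treat it as a fair bet. After a loss we bet again, with a fresh key and twice the stake. After a win, all later equations are left true. Let $J=\lceil\log_2(mN)\rceil$ be the number of levels.

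> **Algorithm 1** Generation of one example
>
> **Input:** keys $z^0,\dots,z^{J-1}\in G^N$
>
> 1. Draw $(a,i,j,b)$ and $\sigma\in\{\pm1\}$ uniformly. Set $\beta_0=1$.
> 2. For $l=0,\dots,J-1$:
>    - Draw $p_l\in G$ uniformly and set $g_l=c^{\beta_l}\,p_l\,z^l_az^l_iz^l_jz^l_b$.
>    - If $f(p_lz^l_az^l_i)=\sigma$, set $\beta_{l+1}=0$. Otherwise set $\beta_{l+1}=\beta_l$.
>
> **Output:** the sign $\sigma$ and the point $\mathbf x$ encoding $(a,i,j,b)$ and $(p_l,g_l)_{l<J}$

There are $N^s$ *left* classes and $N^{s'}$ *right* classes, and each family is numbered by consecutive integers. Any further classes are dummies. The label is the left class $a$ if $\sigma=1$, and the right class $b$ otherwise.

The point $\mathbf x$ has three groups of Boolean coordinates, padded with zeros.

- *Left coordinates* are indexed by triples $(l,i,p)$. The $J$ coordinates $(l,i,p_l)$ equal one.
- *Right coordinates* are indexed by triples $(l,j,g)$. The $J$ coordinates $(l,j,g_l)$ equal one.
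- *Selector coordinates* hold a constant $1$ and the binary digits of $a,a^2,b,b^2$.

Let $P$ be the law of the list $(\mathbf x_e,\sigma_e)_{e\le m}$ obtained by drawing independent uniform keys once and running Algorithm 1 independently $m$ times. Let $Q$ be the law obtained when every $g_l$ is instead independent and uniform. Under $Q$, the signs are independent of each other and of all the points.

### 4.4 Time Complexity

Each example takes $O(\log N)$ group operations to generate and has $O(\log N)$ nonzero coordinates. The construction uses $N^s+N^{s'}$ classes and $O((N^t+N^{t'})\log N)$ features.

## 5 Conclusion

We studied whether low rank and unlabeled samples can reduce the number of labels that efficient multi-class learning needs on arbitrary distributions. Under either of two pseudorandomness assumptions, they save no polynomial factor over linear programming. Guarantees for efficient tail-sum methods must therefore use more than the rank. Two questions remain open: whether the bound $(dK)^{1-o(1)}$ follows from a worst-case assumption, and whether Theorem 1 holds at constant rank, as Theorem 2 suggests.

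## 6 Proof

We ignore the exponentially small errors that arise from sampling with fair coins. Random circuits are made deterministic by fixing their best coins.

**Theorem 3.** *Under $P$, with probability at least $1-1/N$, there is an integer matrix $\mathbf W$ of rank at most $2|G|J+5$, with entries of magnitude $N^{O(1)}$, such that for every $e$ the classes $a_e$ and $b_e$ score strictly above all others and*
$$[\mathbf W^T\mathbf x_e]_{a_e}-[\mathbf W^T\mathbf x_e]_{b_e}=2\sigma_e. \tag{1}$$
*The matrix depends only on the keys.*

*Proof.* Give the left class $a'$ the weight $2^lf(p\,z^l_{a'}z^l_i)$ on coordinate $(l,i,p)$. Give the right class $b'$ the weight $2^lf\big(g\,(z^l_{b'})^{-1}(z^l_j)^{-1}\big)$ on coordinate $(l,j,g)$. All other weights on left and right coordinates are zero.

For a fixed level and side, a nonzero column depends on its class through one element of $G$. These weights therefore form a matrix of rank at most $2|G|J$. They contribute less than $2^J$ in absolute value to any score.

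Let $R=2^{J+1}$. Using the selector coordinates, add $-R(a'-a)^2$ to the score of each left class $a'$, add $-R(b'-b)^2$ to each right class $b'$, and add $-R$ to each dummy. These terms are combinations of $1,a,a^2,b,b^2$, which are five linear forms in $\mathbf x$. So the rank grows by at most five. Now $a$ and $b$ score above $-2^J$, and every other class scores below $-2^J$.

The score of $a$ minus the score of $b$ is $\sum_l2^l\Phi_l$, where
$$\Phi_l=f(p_lz^l_az^l_i)-f(c^{\beta_l}p_lz^l_az^l_i)=2\beta_l\,f(p_lz^l_az^l_i).$$
Let $w$ be the first level with $f(p_wz^w_az^w_i)=\sigma$. Then $\Phi_l=-2\sigma$ for $l<w$, $\Phi_w=2\sigma$, and $\Phi_l=0$ for $l>w$. Hence
$$\sum_l2^l\Phi_l=2\sigma\big(2^w-(2^w-1)\big)=2\sigma .$$
The $p_l$ are independent and uniform and $f$ is balanced, so $w$ fails to exist with probability $2^{-J}\le1/(mN)$. A union bound over the examples finishes the proof. □

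Call a list *good* if it satisfies the conclusion of Theorem 3 for the matrix built from some keys.

**Theorem 4.** *Assume EQ($k$), and let $m=\lfloor N^{k/2-\gamma}\rfloor$ with $0<\gamma<k/2$. Every polynomial-size family of circuits distinguishes $P$ from $Q$ with advantage $o(1)$.*

*Proof.* Suppose the advantage is at least a constant $\Delta>0$ for infinitely many $N$.

*Hybrids.* Let $P_l$ be the law in which $g_0,\dots,g_{l-1}$ follow Algorithm 1 and $g_l,\dots,g_{J-1}$ are independent and uniform, in every example. Then $P_0=Q$ and $P_J=P$.

Given an instance $(I_e,r_e)_{e\le m}$, choose $l\in\{0,\dots,J-1\}$ uniformly. Use $I_e$ as the index tuple of example $e$. Draw the keys $z^0,\dots,z^{l-1}$, all the signs and all the elements $p_0,\dots,p_{J-1}$. These determine $g_0,\dots,g_{l-1}$. They also determine $\beta_l$, which does not depend on $z^l$. In example $e$, set $g_l=c^{\beta_l}p_lr_e$, and draw the later $g$'s uniformly.

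A planted instance yields $P_{l+1}$, with its key in the role of $z^l$. A null instance yields $P_l$. By telescoping, we obtain a test for instances with advantage at least $\Delta/J$.

*Amplification.* Let $T=\lceil\log^3N\rceil$. Take an instance with $N'=TN$ variables and $\lfloor (N')^{k/2-\gamma/2}\rfloor$ equations, and split its variables into $T$ sets of size $N$. An equation lies inside a given set with probability $T^{-k}$. By the Chernoff bound, every set contains at least $m$ equations with probability $1-o(1)$.

Condition on which equations lie inside which set. The first $m$ equations of each set form $T$ independent instances, all planted or all null. Run the test on each, and compare the fraction accepted with the midpoint of its two acceptance probabilities. Since $T(\Delta/J)^2\to\infty$, Hoeffding's inequality gives advantage $1-o(1)$. This contradicts EQ($k$). □

For a list and $\eta\in(0,1]$, let $\mu_\eta$ choose $e$ uniformly and label $\mathbf x_e$ by $a_e$ with probability $(1+\eta\sigma_e)/2$, and by $b_e$ otherwise. Let $M(h)$ be the fraction of indices $e$ with
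$$\sigma_e\big(h(\mathbf x_e,a_e)-h(\mathbf x_e,b_e)\big)\le0 .$$

**Theorem 5.** *In the setting of Theorem 4, let $d,K,n,1/\eta$ be bounded by a fixed polynomial in $N$, with $\eta$ a power of two. For every efficient learner there is a good list such that, on $\mu_\eta$,*
$$\mathbb E\,M(h)\ \ge\ \frac12-\frac\eta2\sqrt{\frac nm}-o(1).$$

*Proof.* Given a list, simulate $n$ examples from $\mu_\eta$ and run the learner, within its time bound, on these examples and the list of points. Then choose $e$ uniformly and accept if $e$ is counted by $M(h)$. This test has polynomial size and accepts with probability $\mathbb E\,M(h)$.

Under $Q$, fix $e$. Condition on all the points, the sampled indices, the learner's coins, and the signs and labels of the other indices. If $e$ was sampled $n_e$ times, the only information about $\sigma_e$ is $n_e$ independent signs of mean $\eta\sigma_e$.

The two possible laws of these signs have Hellinger affinity $(1-\eta^2)^{n_e/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\eta^2)^{n_e}}\le\eta\sqrt{n_e}$. So $e$ is counted with probability at least $(1-\eta\sqrt{n_e})/2$. Since $\mathbb E\,n_e=n/m$, Jensen's inequality gives
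$$\mathbb E_QM(h)\ge\tfrac12-\tfrac\eta2\sqrt{n/m}.$$

By Theorem 4, the same bound holds under $P$ up to $o(1)$. This is uniform in $d,K,n,\eta$, since their worst values can be built into the circuit. By Theorem 3, conditioning on a good list costs another $o(1)$. Some good list attains at least the average. □

**Proof of Theorem 1.** Choose an integer $t\ge1/\kappa$ with $2/t<\delta(1+\kappa)$. Put $t'=t$, $s=s'=\lfloor\kappa t\rfloor$, $\gamma=1$ and
$$N=\big\lfloor(d/\log^2d)^{1/t}\big\rfloor .$$
For large $d$, the construction uses $2N^s\le K$ classes and $O(N^t\log N)\le d$ features. Moreover
$$m=N^{s+t-1}\ge d^{\,1+\kappa-2/t-o(1)},\qquad\text{so}\qquad \frac{m}{(dK)^{1-\delta}}\to\infty. \tag{2}$$
For $\kappa=1$ we may instead take $s=t=t'=s'=1$ and $\gamma=\delta$. This uses only EQ(4), and the ratio in (2) still diverges.

Apply Theorem 5 with $\eta=1$. On a good list, $\mu_1$ is realizable by the matrix of Theorem 3. Also $\mathrm{err}(h)\ge M(h)$, and $n/m\to0$. The expected error is therefore at least $1/2-o(1)$. □

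**Proof of Corollary 1.** Keep these parameters and divide every point by $d$, which does not affect Theorem 5. Let $\eta$ be the power of two in $\big(\frac14\sqrt{m/n},\frac12\sqrt{m/n}\big]$, and set $\mathbf W^*=\eta d\,\mathbf W/2$. If $C$ is large enough, then $\|\mathbf W^*\|\le1$ and $\eta2^J\le1$.

For any rule $h$, let $\tau_e$ be $h(\mathbf x_e,a_e)-h(\mathbf x_e,b_e)$ clipped to $[-1,1]$. The margin of either class is at most its score minus the score of the other. So the conditional risk at $\mathbf x_e$ is at least
$$\frac{1+\eta\sigma_e}2(1-\tau_e)^2+\frac{1-\eta\sigma_e}2(1+\tau_e)^2=1-\eta^2+(\tau_e-\eta\sigma_e)^2 .$$
On a good list, $\mathbf W^*$ attains $1-\eta^2$ at every point, by (1). Thus it minimizes $L$, and $L(h)-L(\mathbf W^*)\ge\eta^2M(h)$. Theorem 5 gives an expected excess risk of at least $\eta^2(1/4-o(1))\ge m/(65n)$. The lower bound follows from (2).

For the upper bound, $\mathbf W^*$ belongs to a known set of at most $|G|^{NJ}$ matrices. Each ranks $a_e$ and $b_e$ first, with a score difference in $[-1,1]$, so its loss is the square loss of that difference. Well-specified bounded least squares over a finite class $\mathcal F$ has expected excess risk $O(\log|\mathcal F|/n)$. Here this is $O(NJ/n)=O(d/n)$. □

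**Proof of Corollary 2.** For EQ(3), take blocks of lengths $(1,1,1,0)$, $N=\lfloor d/\log^2d\rfloor$ and $\gamma=\delta/2$, and argue as for Theorem 1.

In the two noisy cases, add independent noise to every product $z^l_az^l_iz^l_jz^l_b$ in Algorithm 1. Use the modulus and noise law that the assumption prescribes for $N'=TN$ variables. In both cases $\beta_l$ will still depend on no key beyond $z^{l-1}$. The proofs of Theorems 4 and 5 then carry over, with $4/3$ in place of $k/2$ for sparse LPN. It remains to prove realizability with probability $1-o(1)$.

*Sparse LWE.* Write the group additively. Take $\omega=e^{2\pi\mathrm i/q}$, $f(g)=\mathrm{Re}\,\omega^g$ and $c=q/2$. Use stakes $4^l$ and $J=\lceil\log_{4/3}(mN)\rceil$. Declare a win at level $l$ if $\sigma f(p_l+z^l_a+z^l_i)\ge1/2$. This has probability at least $1/3-1/q\ge1/4$, so all examples win with probability at least $1-1/N$.

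Replace the left and right coordinates by two-dimensional slots. Slot $(l,i)$ holds $\omega^{p_l}$ and slot $(l,j)$ holds $\omega^{g_l}$, rounded to accuracy $N^{-5k}$. Apart from rounding, a left class $a'$ scores $4^l\,\mathrm{Re}(\omega^{z^l_{a'}}\omega^{z^l_i}\omega^{p_l})$ at level $l$, and the right classes are analogous. Each level and side has rank at most two.

If the first win is at level $w$, then $\sigma$ times the score difference is at least
$$4^w-\tfrac23(4^w-1)-O(4^JN^{-5k})\ge1-o(1),$$
because $4^J\le4(mN)^{4.9}$ and $mN\le N^k$. A selector with $R=2\cdot4^J$ completes a matrix of rank at most $4J+5$.

*Sparse LPN.* Take blocks $(1,1,1,1)$, $N=\lfloor d/\log^2d\rfloor$ and $m=\lfloor N^{4/3-\gamma}\rfloor$ with $\gamma=\delta/4$. Append an independent uniform tag in $\{0,1\}^N$ to every point.

Call a left class *dirty* if one of its examples contains a flipped equation. The expected number of examples with a dirty left class is at most $mJN^{-2/3}(1+m/N)=o(N)$. With probability $1-o(1)$, their tags are therefore linearly independent over $\mathbb F_2$, and hence over $\mathbb R$.

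Choose a linear form in the tag whose value on each of these examples is the correction needed to restore (1). Add it to the score of every dirty class, and enlarge $R$ as needed. This raises the rank by at most one and preserves (1) on the other examples. □

**Proof of Theorem 2.** Let $K'=\lfloor K/2\rfloor$, $d'=\lfloor(d-5)/4\rfloor$, and take an integer $q\ge\max\{2,m/\varepsilon\}$. The function $f(v)=\cos(2\pi(v+\frac14)/q)$ is injective on $\mathbb Z_q$. Let $\psi$ be the cyclic permutation that sends each element to the one with the next smaller value of $f$, and sends the minimizer to the maximizer.

Use four disjoint index sets of sizes $K',d',d',K'$, with an independent uniform variable in $\mathbb Z_q$ for each index. The pattern $S$ assigns an independent uniform tuple $(a,i,j,b)$ to each example. Each example also draws $\sigma\in\{\pm1\}$ and $p\in\mathbb Z_q$ uniformly. Under $P$, set
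$$g=\psi^{\sigma}(p+z_a+z_i)-z_j-z_b .$$
Under $Q$, draw $g$ uniformly. With $\omega=e^{2\pi\mathrm i/q}$, the point holds $\omega^p$ in a two-dimensional slot $i$, holds $\omega^g$ in slot $j$, and has five coordinates $1,a,a^2,b,b^2$. The label is $a$ if $\sigma=1$ and $b$ otherwise. Item 2 is immediate.

For item 1, score each left class $a'$ by $f(p+z_{a'}+z_i)$ and each right class $b'$ by $f(g+z_j+z_{b'})$. Each family of scores is linear in the point and has rank at most two. Add the selector with $R=3$, for a total rank of at most nine. The score difference is $f(v)-f(\psi^\sigma(v))$, where $v=p+z_a+z_i$ is uniform. It has sign $\sigma$ except with probability $1/q$. A union bound gives item 1.

For item 3, call an index *private* in a set of examples if exactly one of them uses it. Suppose that $w\ge2$ draws from a set of size $D$ contain no private index. Then they take at most $w'=\lfloor w/2\rfloor$ values. For $w'\le D$, this has probability at most
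$$\binom D{w'}\Big(\frac{w'}D\Big)^w\le\Big(\frac{ew}{2D}\Big)^{w/2},$$
and the last bound is trivial for $w'>D$.

Put $\alpha=m/(d'K')$. The probability that some $w$ examples have no private index in any of the four sets is at most
$$\Big(\frac{em}w\Big)^w\Big(\frac{e^2w^2}{4d'K'}\Big)^w\le(6w\alpha)^w .$$
For $w\le1/(12\alpha)$ this is at most $6w\alpha\,2^{1-w}$, and these bounds sum to at most $24\alpha$.

Outside this event, every nonempty set of at most $1/(12\alpha)$ examples contains an example with a private index. Condition on all the signs, all the $p$'s, and all the variables except the private one. The value $g$ of that example is a bijective function of the private variable, so it is uniform, while the other $g$'s in the set are fixed. Remove the example and repeat. The $g$'s in the set are thus independent, uniform, and independent of the signs and the $p$'s, exactly as under $Q$. Since $d'K'=\Omega(dK)$, item 3 follows. □

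**Proof of Proposition 1.** Write $\mathbf W=\mathbf U\mathbf V^T$, with $D=\theta(d+K)$ parameters. The errors on $2n$ labeled examples are determined by the signs of at most $2nK$ polynomials of degree at most two. By Warren's bound [Goldberg and Jerrum, 1995], there are at most $\Pi=(O(nK))^D$ error patterns. The double-sampling bound [Blumer *et al.*, 1989] shows that some consistent matrix has error above $\epsilon$ with probability at most $2\Pi\,2^{-\epsilon n/2}$. Integrating over $\epsilon$ gives the first claim. The second follows in the same way with $D=dK$. □

## References

[Abadi and Rogaway, 2002] M. Abadi and P. Rogaway. Reconciling two views of cryptography. *Journal of Cryptology*, 2002.

[Alekhnovich, 2003] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[Aliakbarpour *et al.*, 2024] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. In *COLT*, 2024.

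[Amit *et al.*, 2007] Y. Amit, M. Fink, N. Srebro, and S. Ullman. Uncovering shared structures in multiclass classification. In *ICML*, 2007.

[Bairaktari *et al.*, 2023] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: Algorithms and hardness. In *COLT*, 2023.

[Bangachev *et al.*, 2025] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. In *STOC*, 2025.

[Barak and Moitra, 2016] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

[Barak *et al.*, 2018] B. Barak, Z. Brakerski, I. Komargodski, and P. Kothari. Limits on low-degree pseudorandom generators (or: Sum-of-squares meets program obfuscation). In *EUROCRYPT*, 2018.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

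[Boursier *et al.*, 2022] E. Boursier, M. Konobeev, and N. Flammarion. Trace norm regularization for multi-task learning with scarce data. In *COLT*, 2022.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[Daniely *et al.*, 2013] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[Dao and Jain, 2024] Q. Dao and A. Jain. Lossy cryptography from code-based assumptions. In *CRYPTO*, 2024.

[Decatur *et al.*, 1999] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 1999.

[Foster and Risteski, 2019] D. Foster and A. Risteski. Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. In *COLT*, 2019.

[Goldberg and Jerrum, 1995] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

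[Hardt *et al.*, 2014] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

[Jain *et al.*, 2021] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.

[Jain *et al.*, 2024] A. Jain, H. Lin, and S. Saha. A systematic study of sparse LWE. In *CRYPTO*, 2024.

[Kothari *et al.*, 2017] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

[Li *et al.*, 2019] J. Li, Y. Liu, R. Yin, and W. Wang. Multi-class learning using unlabeled samples: Theory and algorithm. In *IJCAI*, 2019.

[Rohde and Tsybakov, 2011] A. Rohde and A. Tsybakov. Estimation of high-dimensional low-rank matrices. *The Annals of Statistics*, 2011.

[Xu *et al.*, 2016] C. Xu, T. Liu, D. Tao, and C. Xu. Local Rademacher complexity for multi-label learning. *IEEE Transactions on Image Processing*, 2016.

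[Zhang *et al.*, 2014] Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.
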